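# Tractable Models Cannot Be Learned Efficiently to Match Bounded Tree-width Bayesian Networks Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks of bounded tree-width allow fast inference, but finding the best one is NP-hard. A natural way around this is to learn a richer model, or to settle for approximate inference. We show that, unless NP = RP, neither works in the worst case. We let a polynomial-time learner output a joint distribution in any representation, as long as its conditional probabilities can be estimated in polynomial time, under any evidence, to absolute error 0.49. For $n$ variables with a large but constant number of states, no such learner can guarantee a Kullback–Leibler divergence within $cn$ of that of the best network of tree-width two, where $c>0$ is a constant. For tree-width one, the Chow–Liu algorithm meets this goal. For binary variables and every $\varepsilon>0$, there is a constant $k$ such that no such learner can guarantee an $\varepsilon$-fraction of the likelihood gain of the best network of tree-width $k$. Both tasks become easy if the inference requirement is dropped.

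## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per variable. It is usually built for the sake of *inference*, in which some variables are observed and we ask about the others. Inference is NP-hard, even approximately (Cooper, 1990; Dagum and Luby, 1993), but it takes linear time when the *tree-width* of the network is bounded.

This motivates learning the network of tree-width at most $k$ that is closest to the distribution of the data. For $k=1$ the algorithm of Chow and Liu (1968) does so with polynomial time and sample size, whatever the distribution (Bhattacharyya et al., 2021). For larger $k$, efficient algorithms are known when the data really come from such a network (Narasimhan and Bilmes, 2004) and when a chordal skeleton is given (Bhattacharyya et al., 2024). In general, one can secure a fraction of the optimal likelihood gain that depends only on $k$ (Karger and Srebro, 2001), but finding the optimum is NP-hard for $k\ge2$ (Srebro, 2003; Korhonen and Parviainen, 2013).

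Parviainen et al. (2014) attack the problem with integer programming. They close by contrasting two routes to fast inference: exact inference in a learned network of bounded tree-width, and approximate inference in an unconstrained one. Mixtures of trees (Meilă and Jordan, 2000) and sum-product networks (Poon and Domingos, 2011) offer further routes. The hardness results above do not apply to these alternatives, because they require the output to have tree-width $k$. A modeler has no such requirement, so the underlying question is this. *Can one efficiently learn some model, of any kind, that supports inference and fits as well as the best network of bounded tree-width?*

We prove that one cannot, unless NP = RP. With a large constant number of states per variable, the answer is negative already for tree-width two, and even if a constant loss per variable is tolerated. With binary variables and a large constant tree-width, the learner cannot even guarantee a prescribed fraction of the gain. The results cover every representation of a joint distribution that has an inference algorithm with a weak worst-case guarantee.

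This does not follow from the hardness of inference. The learner chooses the model, it may discard whatever makes inference difficult, and a tractable model of the required quality always exists. Nor is learning alone the obstacle, since the required fit is easy to reach with an unconstrained network.

The closest earlier results are those of Leland and Choi (2025) and Li et al. (2026). They show that it is NP-hard to approximate a given unnormalized density, within a small constant error, by any model with tractable marginals. Their targets encode the solutions of a formula. Our targets are easy to sample, the tolerated error is linear in $n$, and the benchmark is itself tractable. Hardness of learning that is independent of the representation usually rests on average-case assumptions (Kearns et al., 1994), and there are barriers to deriving it from NP-hardness (Applebaum et al., 2008). Here the inference requirement lets us use a worst-case assumption.

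The proof starts from a simple observation. A model that fits well gives high probability to a fresh sample, and hence to any evidence obtained by erasing a part of that sample. We construct evidence whose completions correspond to the assignments of a system of equations. The completion given by a solution is distributed exactly like a fresh sample, although we generate the evidence without knowing a solution. The completions given by poor assignments are spread so thinly that no distribution can favor them. Thus inference in a good model finds a good assignment.

Section 2 gives definitions and states the results. Section 3 turns inference into a solver for equations, and Section 4 constructs the systems to which we apply it. Section 5 treats learning without the inference requirement. Section 6 discusses the scope of the results.

## 2 PRELIMINARIES

### 2.1 Bayesian Networks and Tree-width

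We consider $n$ discrete variables, also called nodes. A Bayesian network with parent sets $A_v$ defines the distribution $Q(x)=\prod_v Q(x_v\mid x_{A_v})$. Its *moral graph* is the undirected graph obtained by making each set $A_v\cup\{v\}$ a clique. The *tree-width* of the network is that of its moral graph, that is, the least $k$ such that this graph has a chordal supergraph whose cliques have at most $k+1$ vertices.

Logarithms are in base two. We write $H$ for entropy and
$$D(P\|Q)=\mathbb E_{X\sim P}\log\frac{P(X)}{Q(X)}$$
for the Kullback–Leibler divergence. Let $D_k(P)$ be the minimum of $D(P\|Q)$ over networks $Q$ of tree-width at most $k$. The *gain* of $Q$ is $D_0(P)-D(P\|Q)$, its improvement in expected log-likelihood over the best network without arcs.

### 2.2 Tractable Models

A *model* is a string that describes a joint distribution $Q$. We place no restriction on how it does so. *Evidence* is an assignment $e$ to some of the variables, and $Q(e)$ is the total probability of its *completions* to all variables.

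A class of models is *tractable* if at least one of the following tasks has a randomized algorithm that runs in time polynomial in $n$ and the length of the model, and succeeds on every input with probability at least $3/4$.

- **(I1)** Given evidence $e$ with $Q(e)>0$, a variable $v$ and a state $s$, estimate $Q(X_v=s\mid e)$ with absolute error at most $0.49$.
- **(I2)** Given $e$, estimate $Q(e)$ within a factor $2^{o(n)}$.
- **(I3)** Given $e$, find a completion whose probability is within a factor $2^{o(n)}$ of the largest.

Tractable classes include networks of logarithmic tree-width with hidden variables, their mixtures, and sum-product networks. So is any class in which Gibbs sampling mixes in polynomial time under all evidence.

### 2.3 Problem Statement

A *learner* receives independent samples from a distribution $P$, runs in time polynomial in $n$, and outputs a model $Q$. It *achieves* a bound if the bound holds with probability at least $2/3$. We measure the fit against $P$ because the empirical distribution is trivially tractable.

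**Problem 1** *Given samples from an arbitrary distribution $P$, find a model $Q$ from a tractable class such that $D(P\|Q)$ is not much larger than $D_k(P)$.*

**Theorem 1** *There are absolute constants $q$ and $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no learner for any tractable class achieves*
$$D(P\|Q)\le D_2(P)+cn$$
*for all distributions $P$ whose variables have at most $q$ states.*

Since $D_k(P)\le D_2(P)$, the same holds for every $k\ge2$.

**Theorem 2** *For every $\varepsilon\in(0,1]$ there are constants $k$ and $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no learner for any tractable class achieves*
$$D_0(P)-D(P\|Q)\ \ge\ \varepsilon\,\bigl(D_0(P)-D_k(P)\bigr)-cn$$
*for all distributions $P$ on binary variables.*

In both proofs $P$ is a two-layer Bayesian network of bounded degree that the reduction constructs explicitly. The theorems therefore hold even if the learner is handed the true network.

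## 3 SOLVING EQUATIONS BY INFERENCE

A *system* consists of $m$ equations with integer coefficients,
$$\sum_{i\in S_r}\mu_{ri}\lambda_i=d_r,\qquad r=1,\dots,m,$$
in unknowns $\lambda_1,\dots,\lambda_\ell\in\{0,1\}$. Equations may be repeated. Let $R_i=\{r:i\in S_r\}$, and define the *residual*
$$\rho_r(\lambda)=d_r-\sum_{i\in S_r}\mu_{ri}\lambda_i .$$
The system is *$b$-bounded* if every $S_r$ and every $R_i$ has between $1$ and $b$ elements, and $|\rho_r(\lambda)|\le b$ for all $r$ and all assignments $\lambda$. In particular, $\ell\le bm$.

Fix constants $b\ge1$ and $\gamma\in(0,1]$, and put
$$j=\lceil 22b/\gamma\rceil,\qquad M=2^j,\qquad C=j(bM^b+1)+b,\qquad c=j\gamma/C .$$
Note that $M\ge b$. We store an element of $\mathbb Z_M$ in $j$ binary variables using a cyclic Gray code. This is a bijection from $\mathbb Z_M$ to $\{0,1\}^j$ under which $g$ and $g+1$ always differ in exactly one bit.

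We associate a distribution with each $b$-bounded system. For every unknown $i$ and every vector $a\in\mathbb Z_M^{R_i}$ there is a *register* $x_{i,a}\in\mathbb Z_M$. The registers are independent and uniform. For every equation $r$ there is a *check* $t_r\in\mathbb Z_M$, whose value is
$$L_r(x)=\sum_{i\in S_r}\ \sum_{a\in\mathbb Z_M^{R_i}}a_r\,x_{i,a}\pmod M .$$
The variables are the *bits* of the registers and of the checks. We also allow up to $\ell$ *auxiliary variables*, each a function of the bits. We call any such joint distribution $P$ a *distribution of the system*.

Write $H=H(P)$, which is $j$ times the number of registers. There are $H+jm$ bits and at most $bmM^b$ registers, so
$$H+jm\le n\le Cm,\qquad\text{and hence}\qquad cn\le j\gamma m. \tag{1}$$

For a set $K$ of equations, let $Q_K$ be the distribution obtained from $P$ by replacing the checks outside $K$ with independent uniform values. Then
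$$D(P\|Q_K)=j(m-|K|). \tag{2}$$
Our networks of small tree-width will have this form.

Next we define the evidence. Draw uniform values $g=(g_{i,a})$ for all registers and, independently, a uniform vector $\beta\in\mathbb Z_M^m$. For each unknown $i$, let
$$a^i=(\mu_{ri}\beta_r)_{r\in R_i}.$$
For $\lambda\in\{0,1\}^\ell$, define an assignment $\xi(\lambda)$ to the bits as follows:

1. for each $i$, the register $(i,a^i)$ has the value $g_{i,a^i}+\lambda_i$,
2. every other register has its value from $g$, and
3. each check has the value $t_r=L_r(g)+\beta_rd_r$.

The checks do not depend on $\lambda$, and changing $\lambda_i$ flips a single bit. Thus the $2^\ell$ assignments $\xi(\lambda)$ are exactly the ways to fill in the $\ell$ missing bits of one piece of evidence $e$. We call it the *random evidence* of the system. It leaves the auxiliary variables unobserved, and it can be generated in polynomial time.

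The next lemma shows that solutions look like samples, whereas poor assignments are far less predictable. The random multipliers $\beta_r$ play the role of the challenge in identification protocols such as that of Schnorr (1991).

**Lemma 1** *Let $\lambda$ be a fixed assignment.*

*(a) If $\lambda$ solves the system, then $\xi(\lambda)$ has the same distribution as the bits under $P$.*

*(b) If $\lambda$ violates at least $w$ equations, then $\xi(\lambda)$ takes each value with probability at most $2^{-H-jw}\,b^m$.*

*Proof.* Let $x$ be the registers of $\xi(\lambda)$. For each fixed $\beta$, the vector $x$ is a translate of $g$. Hence $x$ is uniform and independent of $\beta$. By the choice of $a^i$,
$$L_r(x)=L_r(g)+\beta_r\sum_{i\in S_r}\mu_{ri}\lambda_i ,$$
and therefore
$$t_r=L_r(x)+\beta_r\,\rho_r(\lambda).$$
If all residuals vanish, this gives (a).

For (b), each value of $x$ has probability $2^{-H}$, and the checks are independent given $x$. If $\rho_r(\lambda)\ne0$, then $\beta_r\rho_r(\lambda)$ takes each value with probability at most $\gcd(\rho_r(\lambda),M)/M\le b/M$. Multiplying over the violated equations gives the claim. □

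We can now use any good tractable model to distinguish solvable systems from systems that are far from solvable. The bit-by-bit decoding in case (I1) follows Dagum and Luby (1993).

**Lemma 2** *Fix $b$, $\gamma$ and a tractable class. There is a randomized polynomial-time test whose input is a $b$-bounded system, a rational number $w\le m$, and a model $Q$ from the class on the variables of a distribution $P$ of the system. For all sufficiently large $m$, the test behaves as follows.*

*(a) If the system is solvable and $D(P\|Q)\le j(w-\gamma m)$, it accepts with probability at least $0.9$.*

*(b) If every assignment violates at least $w$ equations, it accepts with probability at most $0.1$.*

*Proof.* Call an assignment *bad* if it violates at least $w$ equations, and put
$$T=2^{-H-jw+j\gamma m/2}.$$
We draw the random evidence $e$ independently of $Q$. Below, $Q(\xi(\lambda))$ is a marginal probability, with the auxiliary variables summed out.

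First we bound the mass of the bad assignments. The marginal probabilities of all bit assignments sum to one. So Lemma 1(b) gives $\mathbb E\,Q(\xi(\lambda))\le2^{-H-jw}b^m$ for each bad $\lambda$, and
$$\mathbb E\sum_{\lambda\text{ bad}}Q(\xi(\lambda))\le2^{-H-jw+2bm}.$$
Since $j\gamma/2\ge11b$, Markov's inequality shows that, with probability at least $1-2^{-m}$,
$$\sum_{\lambda\text{ bad}}Q(\xi(\lambda))\le2^{-H-jw+3bm}\le2^{-8bm}\,T. \tag{3}$$
This holds for every $Q$.

Now assume the hypotheses of (a), and fix a solution $\lambda^*$. Let $X$ be $\xi(\lambda^*)$ together with the auxiliary values it determines. Then $X$ is a completion of $e$, and $X\sim P$ by Lemma 1(a). The nonnegative random variable $-\log Q(X)$ has mean
$$H+D(P\|Q)\le\log(1/T)-j\gamma m/2 .$$
By (1), we have $\log(1/T)\le Cm$. Markov's inequality therefore shows that, with probability at least $c/2$,
$$Q(X)\ge T. \tag{4}$$

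We describe one round of the test for each inference task. For (I1) and (I2), we take medians of repeated calls so that all estimates in the round are valid with probability at least $1-2^{-m}$. For large $m$, the factors $2^{o(n)}$ are at most $2^m$.

*Task (I1).* Fill in the $\ell$ missing bits one at a time. Set the next bit to $1$ if its estimated probability of being $1$, given $e$ and the earlier choices, is at least $1/2$. Otherwise set it to $0$. If a call does not answer within its time bound, reject. The result is some $\xi(\lambda)$, and we accept if $\lambda$ is not bad. Under (4), each choice has conditional probability at least $0.01$, so
$$Q(\xi(\lambda))\ge100^{-\ell}Q(e)\ge2^{-7bm}\,T.$$
If (3) also holds, then $\lambda$ is not bad.

*Task (I2).* Accept if the estimate of $Q(e)$ is at least $2^{-m}T$. This happens under (4), because $Q(e)\ge Q(X)$.

*Task (I3).* Find an approximately most probable completion of $e$. Its bits form some $\xi(\lambda)$, and we accept if $\lambda$ is not bad. Under (4), a successful call gives $Q(\xi(\lambda))\ge2^{-m}T$. If (3) also holds, then $\lambda$ is not bad.

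Thus, in case (a), a round accepts with probability at least $c/4$ for large $m$.

In case (b), the rounds for (I1) and (I3) never accept. For (I2), the left side of (3) equals $Q(e)$. Under (3), a valid estimate is at most $2^{m-8bm}T<2^{-m}T$. So a round accepts with probability at most $2^{1-m}$.

The test runs $\lceil12/c\rceil$ independent rounds and accepts if any of them does. □

## 4 HARD SYSTEMS OF EQUATIONS

By (2), a set $K$ of equations with a simple structure forces the learner to output a good model. We therefore need systems with two properties. In a yes-instance the system is solvable and contains a large simple set $K$. In a no-instance every assignment satisfies noticeably fewer equations than such a set would contain.

### 4.1 Two Gap Problems

We use two standard consequences of the PCP theorem (Arora et al., 1998). In both, $\varphi$ is a CNF formula. We write $\alpha(G)$ for the size of a largest independent set of $G$.

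**Fact 1** (Alon et al., 1995) *For every $\eta\in(0,1)$ there are a constant $\Delta$ and a polynomial-time map from $\varphi$ to a graph $G=(V,E)$ of maximum degree at most $\Delta$ and an integer $h$. If $\varphi$ is satisfiable, then $\alpha(G)\ge h$. Otherwise $\alpha(G)\le\eta h$.*

We may assume that $G$ has no isolated vertices, since giving each of them a new neighbor preserves $\alpha(G)$. We may also assume that
$$|V|\le(\Delta+1)h. \tag{5}$$
Indeed, $\alpha(G)\ge|V|/(\Delta+1)$ always holds, so a smaller $h$ can be raised to $\lceil|V|/(\Delta+1)\rceil$.

A *label cover instance* consists of a biregular bipartite graph with sides $Y$ and $Z$, label sets $\Sigma$ and $\Gamma=\{1,\dots,|\Gamma|\}$, and a map $\pi_{yz}:\Sigma\to\Gamma$ for each edge $yz$. Labelings $\sigma:Y\to\Sigma$ and $\tau:Z\to\Gamma$ *satisfy* the edge $yz$ if $\pi_{yz}(\sigma(y))=\tau(z)$.

**Fact 2** (Raz, 1998; Feige, 1998) *For every $\delta>0$ there is a polynomial-time map from $\varphi$ to a label cover instance whose degrees and label sets are bounded in terms of $\delta$. If $\varphi$ is satisfiable, some labelings satisfy all edges. Otherwise no labelings satisfy more than a $\delta$-fraction of the edges.*

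As in Feige (1998), we use the second case to compare two labelings of $Y$. Let $z\in Z$ be uniform, and let $y,y'$ be independent uniform neighbors of $z$. If $\varphi$ is unsatisfiable, then for all $\sigma,\sigma':Y\to\Sigma$,
$$\Pr\bigl[\pi_{yz}(\sigma(y))=\pi_{y'z}(\sigma'(y'))\bigr]\le\delta. \tag{6}$$
Indeed, the left side is the expected fraction of edges satisfied by $\sigma$ and the random labeling $\tau(z)=\pi_{y'z}(\sigma'(y'))$.

### 4.2 Tree-width Two

Suppose that the unknowns are partitioned into *sites* so that each equation involves one or two sites. The *site graph* of a set $K$ of equations joins two sites if some equation of $K$ involves both.

**Lemma 3** *There are absolute constants $b$ and $\gamma\in(0,1]$ and a polynomial-time map from $\varphi$ to a $b$-bounded system, a partition as above into sites of size at most $b$, and a number $w\le m$, with the following properties.*

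*(a) If $\varphi$ is satisfiable, the system is solvable, and some set $K$ with $m-|K|\le w-2\gamma m$ has a site graph of tree-width at most two.*

*(b) Otherwise every assignment violates at least $w$ equations.*

*Proof.* Apply Fact 1 to $\varphi$ with $\eta=1/2$, and Fact 2 to the same formula with $\delta=1/(12\Delta^3(\Delta+1))$. Choose a coloring $\chi$ of $V$ with $p=\Delta^2+1$ colors in which vertices at distance one or two have different colors.

A *context* is a tuple $\omega=(z;y_1,\dots,y_p)$, where $z\in Z$ and the $y_i$ are neighbors of $z$, not necessarily distinct. Let $\Omega$ be the set of contexts. There are three kinds of sites:

1. a *terminal site* $(u,y)$ with a label from $\Sigma$, for each $u\in V$ and $y\in Y$,
2. a *vertex site* $(u,\omega)$ with a label from $\Gamma$, for each $u\in V$ and $\omega\in\Omega$, and
3. an *edge site* $(f,\omega)$ with a label from $\Gamma$, for each $f\in E$ and $\omega\in\Omega$.

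In context $\omega$, a vertex $u$ *shows* the value $\pi_{yz}(s)$, where $y=y_{\chi(u)}$ and $s$ is the label of $(u,y)$. For each context $\omega$, edge $f$ and endpoint $u$ of $f$, we introduce three *comparisons*. Two identical ones require the label of $(f,\omega)$ to equal the value shown by $u$. The third requires it to equal the label of $(u,\omega)$. Each context thus has $6|E|$ comparisons.

To obtain a system, give each site one indicator unknown per label. The label of a vertex or edge site, and the value shown through a terminal site, are then integer linear forms in the indicators. So each comparison is a linear equation.

For each site, add the equation stating that its indicators sum to one, repeated once for every comparison involving the site. If a site violates this equation, giving it an arbitrary label repairs at least as many equations as it breaks. Hence the number of violated equations is minimized by an assignment that labels every site.

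The system is $b$-bounded, with sites of size at most $b$, for an absolute constant $b$. By (5),
$$m=18|E||\Omega|\le9\Delta(\Delta+1)h|\Omega| .$$
We set
$$w=(3|E|-3h/4)\,|\Omega|,\qquad\gamma=\frac1{72\Delta(\Delta+1)} .$$

Suppose that $\varphi$ is satisfiable, and let $\sigma,\tau$ satisfy all edges of the label cover instance. Label each terminal site $(u,y)$ by $\sigma(y)$, and all vertex and edge sites of a context $(z;y_1,\dots,y_p)$ by $\tau(z)$. This solves the system.

To construct $K$, take an independent set $I$ of size $h$ and assign each edge of $G$ to an endpoint outside $I$. Keep all equations that involve a single site. In each context, keep the three comparisons of each edge with its assigned endpoint. For each $u\in I$, also keep one comparison involving the vertex site $(u,\omega)$. This keeps $3|E|+h$ comparisons per context, so
$$m-|K|=(3|E|-h)|\Omega|=w-h|\Omega|/4\le w-2\gamma m .$$

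Delete the terminal sites from the site graph of $K$. Each remaining component is a tree: a vertex site $(u,\omega)$ with $u\notin I$, the edge sites assigned to it, and possibly some leaves attached to those edge sites. The only terminal site that can be adjacent to this tree is $(u,y_{\chi(u)})$. Thus every component of the site graph is a forest plus at most one vertex, and so has tree-width at most two. This proves (a).

Now suppose that $\varphi$ is unsatisfiable, and consider any labeling of the sites. If an edge site differs from the values shown by both endpoints, relabel it with one of them. This repairs at least two comparisons and breaks at most two. So we may assume that, in each context, every edge is assigned to an endpoint whose shown value it carries.

Fix a context, and let $\mathrm{in}(u)$ be the number of edges assigned to $u$. Call $u$ *spoiled* if two distinct vertices among $u$ and its neighbors show the same value. Consider the comparisons introduced for the endpoint $u$. There are at most $3\Delta$ of them.

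If $u$ is not spoiled, then the edges at $u$ that are assigned elsewhere carry distinct values, all different from the value shown by $u$. Hence at most $2\,\mathrm{in}(u)+\max\{\mathrm{in}(u),1\}$ of these comparisons hold. The vertices with $\mathrm{in}(u)=0$ form an independent set. The number of comparisons satisfied in the context is therefore at most
$$3|E|+\alpha(G)+3\Delta\cdot\#\{\text{spoiled vertices}\}.$$

A vertex and its neighbors have distinct colors, and they form at most $\Delta^2$ pairs. By (6), a vertex is spoiled in at most a $\Delta^2\delta$-fraction of the contexts. The average number of satisfied comparisons per context is thus at most
$$3|E|+h/2+3\Delta^3\delta|V|\le3|E|+3h/4 .$$
At least $w$ comparisons are violated in total, which proves (b). □

*Proof of Theorem 1.* Given $\varphi$, construct the system of Lemma 3, and take $j$, $M$ and $c$ from Section 3. By taking disjoint copies of the system and scaling $w$, we may assume that $m$ is large enough for Lemma 2.

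For each site, add an auxiliary variable, its *hub*, that lists the values of all registers of its unknowns. A hub has at most $q=M^{bM^b}$ states. Let $P$ be the resulting distribution of the system.

For any $K$, the distribution $Q_K$ is a Bayesian network of the following form. The hubs are independent uniform roots. Each register bit is a child of its hub. Each bit of a check in $K$ is a child of the one or two hubs of its equation. The bits of the other checks are uniform roots. Taking all equations for $K$ shows that $P$ is a two-layer network of bounded degree.

The moral graph of $Q_K$ arises from the site graph of $K$ by adding vertices adjacent to nothing, to one hub, or to both ends of an edge. These additions preserve tree-width at most two. So if $\varphi$ is satisfiable, Lemma 3(a) and (2) give $D_2(P)\le j(w-2\gamma m)$.

Suppose that a learner as in the theorem exists. Run it on samples from $P$, and apply the test of Lemma 2 to its output $Q$. If $\varphi$ is satisfiable, then with probability at least $2/3$ we have, by (1),
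$$D(P\|Q)\le D_2(P)+cn\le j(w-\gamma m).$$
The test therefore accepts with probability at least $0.6$. If $\varphi$ is unsatisfiable, it accepts with probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982). □

### 4.3 Binary Variables

For Theorem 2 we need an arbitrarily large multiplicative gap. We obtain it from longer equations, which give no credit for being partly satisfied.

**Lemma 4** *For every $\varepsilon\in(0,1]$ there are constants $b$ and $\theta\in(0,1]$ and a polynomial-time map from $\varphi$ to a $b$-bounded system and an integer $s\ge\theta m$, with the following properties.*

*(a) If $\varphi$ is satisfiable, the system is solvable and has $s$ equations with pairwise disjoint sets of unknowns.*

*(b) Otherwise no assignment satisfies more than $\varepsilon s/2$ equations.*

*Proof.* Apply Fact 1 with $\eta=\varepsilon/6$. Put $\zeta=\varepsilon/(6(\Delta+1))$, and apply Fact 2 with $\delta=\zeta^3/\Delta$.

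For each $u\in V$ and $y\in Y$, create a *block* $(u,y)$ with one indicator unknown for each label in $\Sigma$. Order the endpoints of each edge of $G$ arbitrarily. For each edge $uu'$, each $z\in Z$ and each ordered pair $(y,y')$ of neighbors of $z$, possibly equal, create a *link* through $z$ between the blocks $(u,y)$ and $(u',y')$. A link has one unknown for each value in $\Gamma$.

The block $(u,y)$ requires its indicators to sum to one, so that they select a label. For each of its links, say through $z$, it also requires the unknown for each value $t\in\Gamma$ to equal the sum of the block's indicators over $\pi_{yz}^{-1}(t)$.

These requirements are a bounded number of linear equations. Let their residuals be $\rho_0,\rho_1,\dots$, all bounded in absolute value by an integer constant $B$. We merge them into the single equation $\sum_i(B+1)^i\rho_i=0$. It holds only if all residuals vanish, because the first nonzero residual would have to be divisible by $B+1$.

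We obtain a $b$-bounded system with one equation per block, where $b$ depends only on $\varepsilon$. Thus $m=|V||Y|$. Put $s=h|Y|$. By (5), we can take $\theta=1/(\Delta+1)$.

If $\varphi$ is satisfiable, let $\sigma,\tau$ satisfy all edges of the label cover instance. Selecting $\sigma(y)$ in each block $(u,y)$ and $\tau(z)$ in each link through $z$ solves the system. If $I$ is an independent set of size $h$, then no link joins two blocks of $I\times Y$. This proves (a).

Suppose that $\varphi$ is unsatisfiable, and fix an assignment. Let $p_u(z)$ be the fraction of neighbors $y$ of $z$ for which the block $(u,y)$ is satisfied. Each satisfied block selects a label $\sigma_u(y)$, and we extend $\sigma_u$ to $Y$ arbitrarily. Two satisfied blocks joined by a link project to the same value. So (6) gives
$$\mathbb E_z\bigl[p_u(z)p_{u'}(z)\bigr]\le\delta\qquad\text{for every }uu'\in E.$$

Let $V_z=\{u:p_u(z)>\zeta\}$. The expected number of edges inside $V_z$ is at most $|E|\delta/\zeta^2\le\zeta|V|$. Removing one endpoint of each such edge leaves an independent set, so $\mathbb E_z|V_z|\le\alpha(G)+\zeta|V|$. By biregularity and (5), the number of satisfied equations is
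$$|Y|\sum_{u\in V}\mathbb E_z\,p_u(z)\le|Y|\bigl(\alpha(G)+2\zeta|V|\bigr)\le|Y|\,\varepsilon h/2=\varepsilon s/2 .$$
This proves (b). □

*Proof of Theorem 2.* Given $\varphi$, construct the system of Lemma 4. As before, we may assume that $m$ is large. Set $\gamma=\varepsilon\theta/4$ and $w=m-\varepsilon s/2$. Take $j$, $M$ and $c$ from Section 3, and let $k=jbM^b$.

Let $P$ be the distribution of the system with no auxiliary variables. It is a two-layer network of bounded degree on binary variables. Every check involves a register with coefficient $1$, so every bit is uniform. Hence $D_0(P)=n-H=jm$.

Suppose that $\varphi$ is satisfiable, and let $K$ consist of the $s$ disjoint equations. In $Q_K$, the parents of a bit of a check $r\in K$ are the at most $k$ register bits belonging to $S_r$. These parent sets are disjoint for different $r\in K$, so $Q_K$ has tree-width at most $k$. By (2), $D_0(P)-D_k(P)\ge js$. A learner as in the theorem therefore achieves
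$$D(P\|Q)\le j(m-\varepsilon s)+cn=j(w-\varepsilon s/2)+cn\le j(w-\gamma m),$$
where we used $\varepsilon s/2\ge2\gamma m$ and (1).

If $\varphi$ is unsatisfiable, every assignment violates at least $w$ equations. Lemma 2 now gives $\mathrm{NP}=\mathrm{RP}$ exactly as in the proof of Theorem 1. □

## 5 LEARNING WITHOUT INFERENCE

The following elementary observation shows that tractability cannot be omitted from either theorem.

**Proposition 1** *Fix $k$, $q\ge2$ and $c>0$. For variables with at most $q$ states, there is a learner that outputs a Bayesian network of bounded in-degree and achieves $D(P\|Q)\le D_k(P)+cn$ for every $P$.*

*Proof.* Take an optimal network of tree-width at most $k$, and a connected chordal supergraph of its moral graph with cliques of size at most $k+1$. In a perfect elimination order, let $C_v$ be the set of later neighbors of $v$. Join $v$ to the first member $p(v)$ of $C_v$. This gives a rooted tree with $C_v\subseteq\{p(v)\}\cup C_{p(v)}$. The optimal network factorizes according to the sets $C_v$, so Gibbs' inequality gives
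$$\sum_vH(X_v\mid X_{C_v})\le H(P)+D_k(P),$$
with all entropies taken under $P$.

Let $t=\lceil2(k+1)\log q/c\rceil$. Repeatedly choose a deepest node $p$ with at least $t$ remaining proper descendants. Each subtree below $p$ has at most $t$ nodes, so some of these subtrees together form a group $B$ of between $t$ and $2t$ nodes. Remove this group. When no such $p$ exists, the remaining nodes form a last group, of size at most $t$.

For $v\in B$, every member of $C_v$ is an ancestor of $v$ in $B$ or lies in $\{p\}\cup C_p$. The chain rule gives
$$H(X_B)\le(k+1)\log q+\sum_{v\in B}H(X_v\mid X_{C_v}).$$
For the last group, the first term on the right is not needed. There are at most $n/t$ other groups, so
$$\sum_BH(X_B)\le H(P)+D_k(P)+cn/2 .$$

Now fix any order of the variables. If each variable takes its predecessors within its own group as parents, with the true conditional probabilities, then the expected log-loss is $\sum_BH(X_B)$.

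The learner does not need to know the groups. For each variable, it minimizes the empirical log-loss over all sets of fewer than $2t$ predecessors and over a fixed finite set of positive tables. We choose this set so that every table is entrywise at most $2^{c/4}$ times one of its members. There are polynomially many candidates, and their losses are bounded. By Hoeffding's inequality, $O(\log n)$ samples estimate all their expected losses within $c/8$ with probability at least $2/3$. The learner then loses at most a further $c/2$ per variable. □

## 6 DISCUSSION

We have shown that, unless NP = RP, the fit of the best bounded tree-width network cannot be guaranteed in polynomial time by any model that supports inference. The worst-case cost of exact methods such as that of Parviainen et al. (2014) is therefore not caused by their choice of representation. Of the two routes they contrast, the first is hard at learning time and the second at query time, and no intermediate choice avoids both difficulties.

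Some of the restrictions in the theorems are necessary. Theorem 1 fails for tree-width one by the Chow–Liu algorithm. Its linear loss has the right order, since the uniform distribution loses at most $n\log q$. In Theorem 2, $k$ must grow as $\varepsilon$ decreases, by the approximation algorithm of Karger and Srebro (2001).

Other restrictions may be removable. Our constants $q$ and $k$ are very large, and we do not settle the case of binary variables with tree-width two or three. We also require all answers to approximate a single joint distribution under arbitrary evidence. For a solvable system our evidence is a genuine sample with some values erased, but the erased positions depend on the sample. It would be interesting to know what can be learned when the observed variables are chosen independently of their values.
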